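# A Short Proof and a Correction for Multiple-Quantile Inference under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we revisit the joint central limit theorem and the self-normalized confidence region of Hu and Liu for several quantiles under local differential privacy (LDP). We derive both from one moment bound and one summation by parts, without invoking any theorem on stochastic approximation. The argument also shows that the original statements need a correction: they assume only a continuous density, and we give such a density for which both fail. Our short proof applies when the linearization error of the distribution function is $o(|x|^{1/a})$, where $a$ is the step-size exponent. This covers every locally Lipschitz density, and $o$ cannot be replaced by $O$. Under the original assumptions alone, a further argument shows that the two theorems hold together exactly when the bias is $o(n^{-1/2})$.

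## 1 Introduction

Several quantiles taken together describe the center, spread and tails of a population. Under LDP they must be learned from reports that users randomize before release. Hu and Liu [8] do this with a projected Robbins–Monro recursion that uses one report per user and keeps the estimates ordered. Their main result is an asymptotic linear representation and joint central limit theorem (CLT) for the averaged iterates [8, Theorem 4], together with a self-normalized version [8, Theorem 5]. It extends the single-quantile theory of [11].

Their proof obtains consistency from the Robbins–Siegmund theorem and shows that the projection eventually stops acting. It then cites Polyak and Juditsky [14], and a functional version of their result. The nonlinear theorem in [14], however, requires a linearization error $O(|x|^{1+\lambda})$ and step sizes adapted to $\lambda$. The assumptions of [8] give only $o(|x|)$. **This gap cannot be closed: Theorems 4 and 5 of [8] are false as stated.**

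Averaged recursions have been analyzed along two main routes. The first compares the iterates with an auxiliary linear recursion and estimates products of matrices [14]. It is the route of the shortest proof of the self-normalized limit that we know, by Lee, Liao, Seo and Shin [9], which must also bound weighted noise sums that are not martingales; see also [16]. The second divides the recursion by the step size and sums by parts. It has given limit theorems and rates for the final average [13, 3, 4, 7], and it is the route we take. The role of smoothness has also been studied. An example in [2, Section 2.2] shows that averaging can lose the root-$n$ rate without a Lipschitz Hessian, and [10] computes the bias of averaged quantile recursions for differentiable densities.

This paper makes three contributions.

- We give a short proof of both theorems under a smoothness condition weaker than that of [14]. It needs no preliminary consistency theorem, random localization time, auxiliary recursion or matrix products. The projection enters as one more quadratic remainder, and uniformity in time concerns a single boundary term.
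- Under exactly the assumptions of [8], we prove the CLT with the estimator centered at its mean. We deduce a necessary and sufficient condition for the original conclusions.
- We give a counterexample to the original statements. With the step-size exponent used in the experiments of [8], the coverage of the nominal 95% interval tends to zero.

The individual devices are known. Besides summation by parts, we use Chung's moment recursions [5], which [7] also combines with summation by parts. We bound a maximum by a sum of high powers as in [9]. The second contribution uses a coupling in the style of Wu [15] and McLeish's martingale decomposition [12].

Section 2 fixes the model, Section 3 states the results, and Section 4 concludes. Appendix A contains all proofs. The short proof is complete in Sections A.1–A.3.

## 2 Methodology

We use the setting of [8].

**Definition 1** (Local differential privacy). *A randomizer $\mathcal R$ is $\varepsilon$-LDP if $\mathbb P\{\mathcal R(x)\in A\}\le e^\varepsilon\,\mathbb P\{\mathcal R(x')\in A\}$ for any inputs $x,x'$ and any measurable set $A$.*

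**Problem setup.** The data $X_1,X_2,\dots$ are i.i.d. with distribution function $F$. The levels $0<\tau_1<\dots<\tau_k<1$ are fixed, and $Q_j=F^{-1}(\tau_j)$. We write $\tau,Q\in\mathbb R^k$ for the corresponding vectors.

**Assumption 1** (Distribution). *For known $L$ and $U$ we have $L<Q_1<\dots<Q_k<U$, and $Q_j$ is the only root of $F=\tau_j$ in $[L,U]$. Near each $Q_j$, the function $F$ has a continuous derivative $f$ with $0<\underline f\le f\le\overline f<\infty$.*

Let $\mathcal C=\{q\in[L,U]^k:q_1\le\dots\le q_k\}$. A query $q\in\mathcal C$ gives user $t$ the label $J_t(q)=\sum_{j}\mathbf 1\{X_t>q_j\}$.

**Assumption 2** (One-hot oracle). *The randomizer $\mathcal R$ on $\{0,\dots,k\}$ is $\varepsilon$-LDP. It has a decoder $\phi=(\phi_0,\dots,\phi_k)$ such that, for every label $i$, the vector $\phi\{\mathcal R(i)\}$ is almost surely bounded by a constant and has the one-hot vector of $i$ as its mean.*

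It is convenient to draw all potential reports in advance. Let $\omega_t=(X_t,Y_t^0,\dots,Y_t^k)$ be i.i.d., where $Y_t^i\sim\mathcal R(i)$ and the reports are independent of $X_t$. With the prefix-sum map $(Pv)_j=v_0+\dots+v_{j-1}$, define
$$Z_t(q)=\tau-P\phi\big(Y_t^{J_t(q)}\big),\qquad G(q)=(F(q_1),\dots,F(q_k))^\top,\qquad \Sigma(q)=\operatorname{Var}Z_t(q).$$
Since $J_t(q)\le j-1$ exactly when $X_t\le q_j$, there is a constant $K$ such that
$$\mathbb E Z_t(q)=\tau-G(q),\qquad \|Z_t(q)\|\le K\qquad(q\in\mathcal C).\tag{1}$$
The matrix $\Sigma(q)$ is called $\Sigma_{\mathcal O}(q)$ in [8].

**Estimation and self-normalized inference.** From a fixed $q_0\in\mathcal C$, the server computes the vectors
$$q_t=\Pi_{\mathcal C}(q_{t-1}+\gamma_tZ_t),\qquad Z_t:=Z_t(q_{t-1}),\qquad \bar q_n=\frac1n\sum_{t=1}^nq_t,$$
where $\Pi_{\mathcal C}$ is the Euclidean projection.

**Assumption 3** (Step sizes). *$\gamma_t=\gamma_0t^{-a}$ for $t\ge1$, where $\gamma_0>0$ and $1/2<a<1$.*

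The self-normalized statistic is
$$T_n(\theta)=n(\bar q_n-\theta)^\top W_n^{-1}(\bar q_n-\theta),\qquad W_n=\frac1{n^2}\sum_{t=1}^nt^2(\bar q_t-\bar q_n)(\bar q_t-\bar q_n)^\top,$$
with $T_n=\infty$ if $W_n$ is singular. For a path $x:[0,1]\to\mathbb R^k$, put
$$V(x)=\int_0^1\{x(u)-ux(1)\}\{x(u)-ux(1)\}^\top du .$$
Let $B$ be a standard Brownian motion in $\mathbb R^k$, and let $u_{k,1-\alpha}$ be the $(1-\alpha)$ quantile of $U_k=B(1)^\top V(B)^{-1}B(1)$. The confidence region is $\{\theta:T_n(\theta)\le u_{k,1-\alpha}\}$.

## 3 Theoretical results

Write $\mathbb E_s$ for expectation given $\omega_1,\dots,\omega_s$, with $\mathbb E_s=\mathbb E$ for $s\le0$. Define
$$\Delta_t=q_t-Q,\qquad D=\operatorname{diag}\{f(Q_1),\dots,f(Q_k)\},\qquad \Omega=D^{-1}\Sigma(Q)D^{-1},$$
$$M_t=Z_t+G(q_{t-1})-\tau,\qquad r(q)=G(q)-\tau-D(q-Q).$$
By (1), the $M_t$ are bounded martingale differences.

Theorems 4 and 5 of [8] assume Assumptions 1–3 and that $\Sigma(Q)$ is positive definite. They assert that $\mathbb E_{t-1}M_tM_t^\top\to\Sigma(Q)$ almost surely, and that:

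- **(C1)** $\sqrt n(\bar q_n-Q)=D^{-1}n^{-1/2}\sum_{t=1}^nM_t+o_p(1)$.
- **(C2)** $\sqrt n(\bar q_n-Q)\xrightarrow{d}\mathcal N(0,\Omega)$.
- **(C3)** $T_n(Q)\xrightarrow{d}U_k$, and the coverage of the confidence region tends to $1-\alpha$.

We begin with an expansion that needs no additional assumption.

**Theorem 1** (Uniform expansion). *Under Assumptions 1–3, $q_t\to Q$ and $\mathbb E_{t-1}M_tM_t^\top\to\Sigma(Q)$ almost surely, and*
$$\mathbb E\max_{m\le n}\Big\|\sum_{t=1}^m\{D\Delta_t+r(q_t)-M_t\}\Big\|=o(\sqrt n).\tag{2}$$

Only the sum of the terms $r(q_t)$ separates (2) from (C1). The next condition makes this sum negligible.

**Assumption 4** (Smoothness). *For each $j$, $F(Q_j+x)=\tau_j+f(Q_j)x+o(|x|^{1/a})$ as $x\to0$.*

**Theorem 2** (Joint CLT and self-normalization). *If Assumptions 1–4 hold and $\Sigma(Q)$ is positive definite, then (C1), (C2) and (C3) hold.*

Assumption 4 holds if $f$ is $\lambda$-Hölder at each $Q_j$ with $a(1+\lambda)>1$. A locally Lipschitz density therefore satisfies it for every $a\in(1/2,1)$. In particular, Theorem 2 covers the normal, exponential and Student-$t_3$ designs simulated in [8].

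The next theorem drops Assumption 4 and identifies every case in which the original conclusions hold.

**Theorem 3** (Exact form under the original assumptions). *Suppose Assumptions 1–3 hold and $\Sigma(Q)$ is positive definite. Then*
$$\sqrt n(\bar q_n-\mathbb E\bar q_n)=D^{-1}\frac1{\sqrt n}\sum_{t=1}^nM_t+o_p(1)\xrightarrow{d}\mathcal N(0,\Omega).\tag{3}$$
*Each of (C1) and (C2) is equivalent to $\sqrt n(\mathbb E\bar q_n-Q)\to0$, and this condition implies (C3).*

The bias condition is not automatic.

**Example: a median with a Hölder density.** Take $k=1$, $\tau=1/2$, $[L,U]=[-1/4,1/4]$ and $\lambda\in(0,1)$. Let $F$ be any distribution function with
$$F(x)=\tfrac12+x+\tfrac12|x|^{1+\lambda},\qquad |x|\le\tfrac14 .$$
On this interval the right side lies in $(0,1)$ and has a continuous positive derivative. Hence Assumption 1 holds with $Q=0$ and $D=1$.

Let $\mathcal R$ be binary randomized response, which keeps the label with probability $e^\varepsilon/(1+e^\varepsilon)$. Put $\sigma=(e^\varepsilon+1)/\{2(e^\varepsilon-1)\}$. The unbiased decoder $\phi_i(y)$ equals $\frac12+\sigma$ if $y=i$ and $\frac12-\sigma$ otherwise. Thus Assumption 2 holds, $Z_t=\pm\sigma$, and $\Sigma(Q)=\sigma^2>0$.

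**Proposition 1** (Failure of the original statements). *In the example, let Assumption 3 hold with $a(1+\lambda)\le1$, and put $\beta=1-a(1+\lambda)/2\ge1/2$.*

*(i) There is $\kappa>0$ with $\mathbb E\bar q_n\sim-\kappa n^{\beta-1}$. Hence (C1) and (C2) fail.*

*(ii) If $a(1+\lambda)<1$, then (C3) also fails, because*
$$T_n(Q)\xrightarrow{p}\frac{3(2\beta+1)(\beta+2)}{2(1-\beta)^2}.$$

Every $a\in(1/2,1)$ admits such a $\lambda$. The choice $1+\lambda=1/a$ shows that $o$ cannot be replaced by $O$ in Assumption 4. For $a=0.6$ and $\lambda=1/6$, the limit in (ii) is about $74.6$. The tabulated critical value is $u_{1,0.95}\approx6.747^2\approx45.5$ [1, 9], so the coverage of the nominal 95% interval tends to zero.

## 4 Concluding remarks

The limit theory rests on one fact: the raw scores $Z_t$ sum to $o_p(\sqrt n)$, because they nearly telescope. This gives a functional CLT for the values $G(q_t)$ under the original assumptions. Extra smoothness is needed only to pass from $G(q_t)$ to $q_t$, and its absence costs only a deterministic bias. The method of [8] is therefore valid for locally Lipschitz densities. Our counterexample does not explain the finite-sample undercoverage reported there, since those experiments use smooth densities.

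## A Proofs

Beyond textbook probability, we use only the following case of the martingale functional CLT [6, Chapter 7, Theorem 1.4].

> If $M_t\in\mathbb R^k$ are uniformly bounded martingale differences whose conditional covariances converge almost surely to a constant matrix $\Sigma$, then $n^{-1/2}\sum_{t\le nu}M_t$, $u\in[0,1]$, converges weakly in the Skorokhod space to $\Sigma^{1/2}B$.

The constant $C$ may change from line to line. It never depends on a time index or on the tolerance $\eta$, whereas $C_\eta$ may depend on $\eta$. Fix $\delta>0$ such that $\mathcal C$ contains the ball of radius $\delta$ about $Q$, and the density conditions of Assumption 1 hold on each $[Q_j-\delta,Q_j+\delta]$.

### A.1 Auxiliary lemmas

The first lemma is a form of Chung's lemma [5].

**Lemma 1.** *Let $c,s>0$ and $A\in\mathbb R$. If real numbers $x_t$ satisfy $x_t\le(1-c\gamma_t)x_{t-1}+\{A+o(1)\}\gamma_t^{1+s}$, then $\limsup x_t/\gamma_t^s\le A/c$.*

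*Proof.* Fix $A'>A/c$ and put $y_t=x_t-A'\gamma_t^s$. Since $a<1$, we have $\gamma_{t-1}^s=\gamma_t^s\{1+O(1/t)\}=\gamma_t^s+o(\gamma_t^{1+s})$. Thus, for large $t$,
$$y_t\le(1-c\gamma_t)y_{t-1}+\{A-cA'+o(1)\}\gamma_t^{1+s}\le(1-c\gamma_t)y_{t-1}.$$
Hence $\max(y_t,0)=O\{\exp(-c\sum_{i=1}^t\gamma_i)\}=o(\gamma_t^s)$. Let $A'\downarrow A/c$. □

**Lemma 2.** *Under Assumptions 1–3, $\mathbb E\|\Delta_t\|^p=O(\gamma_t^{p/2})$ for every $p\ge0$.*

*Proof.* Since $F$ is monotone, $F(x)-\tau_j$ has the sign of $x-Q_j$ and absolute value at least $\underline f\min(|x-Q_j|,\delta)$. With $c=\underline f\delta/(U-L)$, this gives
$$\langle q-Q,\,G(q)-\tau\rangle\ge c\|q-Q\|^2\qquad(q\in\mathcal C).$$
The projection is nonexpansive and fixes $Q$, so $\|\Delta_t\|\le\|\Delta_{t-1}+\gamma_tZ_t\|$. For even $p\ge2$, Taylor's formula for $\|\cdot\|^p$ and (1) yield
$$\mathbb E_{t-1}\|\Delta_t\|^p\le(1-pc\gamma_t)\|\Delta_{t-1}\|^p+C\gamma_t^2\big(\|\Delta_{t-1}\|^{p-2}+\gamma_t^{p-2}\big).$$
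If the claim holds for $p-2$, the last term has expectation $O(\gamma_t^{1+p/2})$, and Lemma 1 gives the claim for $p$. Induction from $p=0$ covers all even $p$, and Jensen's inequality covers the rest. □

### A.2 Proof of Theorem 1

Lemma 2 gives $\sum_t\mathbb E\|\Delta_t\|^4<\infty$, so $q_t\to Q$ almost surely. The law of $Z_t(q)$ is a mixture of $k+1$ fixed bounded laws, with weights $\mathbb P\{J_t(q)=i\}$ that are continuous at $Q$. Hence $\mathbb E_{t-1}M_tM_t^\top=\Sigma(q_{t-1})\to\Sigma(Q)$ almost surely.

By the definitions of $r$ and $M_t$, the sum in (2) equals $G(q_m)-G(q_0)-\sum_{t\le m}Z_t$. As $G$ is bounded, it suffices to bound the partial sums of $Z_t$.

Put $w_t=t^a/\gamma_0$, so that $w_0=0$ and $w_t=1/\gamma_t$ for $t\ge1$. Let $e_t=Z_t-w_t(\Delta_t-\Delta_{t-1})$ be the error due to projection. Nonexpansiveness gives $\|e_t\|\le2K$. A point outside $\mathcal C$ projects onto the boundary, so $e_t=0$ when $\|\Delta_t\|<\delta$. Therefore
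$$\|e_t\|\le2K\delta^{-2}\|\Delta_t\|^2 .$$
Summation by parts gives
$$\sum_{t=1}^mZ_t=w_m\Delta_m-\sum_{t=1}^m(w_t-w_{t-1})\Delta_{t-1}+\sum_{t=1}^me_t .$$
Fix $p>2/(1-a)$. By Lemma 2,
$$\begin{aligned}
\mathbb E\max_{m\le n}\Big\|\sum_{t=1}^mZ_t\Big\|
&\le\Big(\sum_{m=1}^nw_m^p\,\mathbb E\|\Delta_m\|^p\Big)^{1/p}+C\sum_{t=1}^n\big(t^{a-1}t^{-a/2}+t^{-a}\big)\\
&\le C\big(n^{a/2+1/p}+n^{a/2}+n^{1-a}\big)=o(\sqrt n).\qquad\square
\end{aligned}$$

### A.3 Proof of Theorem 2

Let $\eta>0$. Assumption 4 and the boundedness of $r$ on $\mathcal C$ give $\|r(q)\|\le\eta\|q-Q\|^{1/a}+C_\eta\|q-Q\|^2$. By Lemma 2,
$$\mathbb E\|r(q_t)\|\le C\eta\,t^{-1/2}+C_\eta t^{-a}.$$
Since $\eta$ is arbitrary, $\sum_{t\le n}\mathbb E\|r(q_t)\|=o(\sqrt n)$. Write $S_n(u)=n^{-1/2}\sum_{1\le t\le nu}\Delta_t$. Then (2) gives
$$\sup_{0\le u\le1}\Big\|S_n(u)-D^{-1}n^{-1/2}\sum_{t\le nu}M_t\Big\|\xrightarrow{p}0.\tag{4}$$
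The rest of the proof uses only (4) and Theorem 1.

Taking $u=1$ gives (C1). The martingale functional CLT gives $S_n\Rightarrow\Omega^{1/2}B$, and hence (C2).

Since $t(\bar q_t-\bar q_n)=\sqrt n\{S_n(t/n)-(t/n)S_n(1)\}$ and $S_n$ is a step function,
$$W_n=V(S_n)+O\big(n^{-1}\sup_u\|S_n(u)\|^2\big).\tag{5}$$
The map $x\mapsto(x(1),V(x))$ is continuous at continuous paths, so
$$(S_n(1),W_n)\xrightarrow{d}\big(\Omega^{1/2}B(1),\ \Omega^{1/2}V(B)\Omega^{1/2}\big).$$
The matrix $V(B)$ is almost surely invertible. Indeed, a null vector would be orthogonal to every value of the bridge $B(u)-uB(1)$. But the values at $k$ distinct interior times have a joint density, so they span $\mathbb R^k$ almost surely.

Continuous mapping now gives $T_n(Q)\xrightarrow{d}U_k$, because the factors $\Omega^{1/2}$ cancel. Finally, $B(1)$ is independent of the bridge. Given $V(B)$, the variable $U_k$ is thus a positive definite quadratic form in a standard Gaussian vector. So $U_k$ has no atoms, and the coverage tends to $1-\alpha$. □

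### A.4 Proof of Theorem 3

Let $\xi_t=r(q_t)-\mathbb Er(q_t)$. The first two steps show that
$$\mathbb E\max_{m\le n}\Big\|\sum_{t=1}^m\xi_t\Big\|=o(\sqrt n).\tag{6}$$

**(i) Coupling.** Let $q,q'$ be fixed points within distance $\delta$ of $Q$, and put $y=\|q-q'\|$. Then
$$\langle q-q',G(q)-G(q')\rangle\ge\underline fy^2,\qquad \mathbb P\{Z_t(q)\ne Z_t(q')\}\le\sum_j|F(q_j)-F(q_j')|\le Cy .$$
Put $b=\min(\underline f,1/\gamma_0)$. By (1) and Young's inequality,
$$\mathbb E\big\|q-q'+\gamma_t\{Z_t(q)-Z_t(q')\}\big\|^2\le(1-2b\gamma_t)y^2+C\gamma_t^2y\le(1-b\gamma_t)y^2+C\gamma_t^3 .$$

Fix $s\ge1$. Let $(q_t')$ be the trajectory obtained by replacing $\omega_1,\dots,\omega_s$ with independent copies, and put $d_t=\mathbb E\|q_t-q_t'\|^2$. By Lemma 2 with $p=6$, both $q_{t-1}$ and $q'_{t-1}$ are within $\delta$ of $Q$ except with probability $O(\gamma_t^3)$. The set $\mathcal C$ is bounded and $\Pi_{\mathcal C}$ is nonexpansive, so conditioning on $(q_{t-1},q'_{t-1})$ gives
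$$d_t\le(1-b\gamma_t)d_{t-1}+C\gamma_t^3\qquad(t>s).$$
Let $x_t\ge0$ solve this recursion with equality for all $t\ge1$, starting from $x_0=0$. Then $d_t\le d_se^{-b(t-s)\gamma_t}+x_t$. Lemmas 1 and 2 give $x_t\le C\gamma_t^2$ and $d_s\le C\gamma_s$. If $s\ge t/2$, then $\gamma_s\le2\gamma_t$. If $s<t/2$, the exponential is $O(\gamma_t^2)$. In both cases,
$$d_t\le C\gamma_te^{-b(t-s)\gamma_t}+C\gamma_t^2\qquad(1\le s\le t).$$

The derivative of $r$ is continuous near $Q$ and vanishes at $Q$. Hence, for every $\eta>0$ and all $q,q'\in\mathcal C$,
$$\|r(q)-r(q')\|\le\eta\|q-q'\|+C_\eta\big(\|q-Q\|^2+\|q'-Q\|^2\big).$$
The vector $q_t'$ has the law of $q_t$ and is independent of $\omega_1,\dots,\omega_s$. So $\mathbb E_s\xi_t=\mathbb E_s\{r(q_t)-r(q_t')\}$, and Jensen's inequality and Lemma 2 give
$$\mathbb E\|\mathbb E_s\xi_t\|^2\le C\eta^2\gamma_te^{-b(t-s)\gamma_t}+C_\eta\gamma_t^2\qquad(1\le s\le t).\tag{7}$$

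**(ii) Maximal inequality.** For $i\ge1$, put
$$\xi_{t,i}=\mathbb E_{t-i+1}\xi_t-\mathbb E_{t-i}\xi_t,\qquad v_i=\Big(\sum_{t=1}^n\mathbb E\|\xi_{t,i}\|^2\Big)^{1/2}.$$
Then $\xi_t=\sum_{i=1}^n\xi_{t,i}$ for $t\le n$. For fixed $i$, the $\xi_{t,i}$ are martingale differences in $t$. By Doob's inequality, the left side of (6) is at most $2\sum_{i\le n}v_i$.

For fixed $t$, the $\xi_{t,i}$ are orthogonal in $i$. So (7) gives, for $1\le\ell\le n$,
$$\sum_{i\ge\ell}v_i^2=\sum_{t=\ell}^n\mathbb E\|\mathbb E_{t-\ell+1}\xi_t\|^2\le C\eta^2n\gamma_ne^{-b\ell\gamma_n}+C_\eta\ell^{1-2a}.$$
Apply the Cauchy–Schwarz inequality on each block $\ell\le i<2\ell$, where $\ell$ runs over the powers of two up to $n$:
$$\sum_{i\le n}v_i\le C\eta\sqrt n\sum_\ell\big(\ell\gamma_ne^{-b\ell\gamma_n}\big)^{1/2}+C_\eta n^{1-a}.$$
The terms of the sum over $\ell$ are at most $C\min\{\ell\gamma_n,(\ell\gamma_n)^{-1}\}^{1/2}$. That sum is thus dominated by two geometric series and is bounded uniformly in $n$. Since $a>1/2$ and $\eta$ is arbitrary, (6) follows.

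**(iii) Conclusion.** Centering the sum in (2) at its mean at most doubles the bound. Together with (6), this gives
$$\mathbb E\max_{m\le n}\Big\|\sum_{t=1}^m\big(q_t-\mathbb Eq_t-D^{-1}M_t\big)\Big\|=o(\sqrt n).\tag{8}$$
The martingale functional CLT now yields (3).

Put $h_n=\sqrt n(\mathbb E\bar q_n-Q)$. The same CLT shows that (C1) implies (C2). If (C2) holds, then comparison with (3) shows that $h_n$ is bounded and that translation by any of its limit points preserves $\mathcal N(0,\Omega)$. Hence $h_n\to0$.

Conversely, if $h_n\to0$, then
$$\max_{m\le n}\Big\|\sum_{t=1}^m\mathbb E\Delta_t\Big\|=\max_{m\le n}\sqrt m\,\|h_m\|=o(\sqrt n).$$
So (8) implies (4), and Section A.3 gives (C1)–(C3). □

### A.5 Proof of Proposition 1

**(i)** We follow Chung's method of moments [5]. Here $r(x)=|x|^{1+\lambda}/2$, $Z_t^2=\sigma^2$ and $\mathbb E_{t-1}Z_t=-q_{t-1}-r(q_{t-1})$. The projection acts at time $t$ only if $|q_t|=1/4$. By Lemma 2, this event has probability $O(\gamma_t^N)$ for every $N$.

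For an integer $p\ge1$, expand $(q_{t-1}+\gamma_tZ_t)^p$ and take expectations. By Lemma 2, the term containing $r$ is $O(\gamma_t^{1+(p+\lambda)/2})$, and the terms of degree at least three in $Z_t$ are $O(\gamma_t^{(p+3)/2})$. Therefore
$$\mathbb Eq_t^p=(1-p\gamma_t)\,\mathbb Eq_{t-1}^p+\binom p2\sigma^2\gamma_t^2\,\mathbb Eq_{t-1}^{p-2}+o(\gamma_t^{1+p/2}),$$
where the middle term is absent for $p=1$. Apply Lemma 1 to $\pm\mathbb Eq_t^p$ and use induction on $p$. This shows that $\mathbb Eq_t^p/\gamma_t^{p/2}\to\mu_p$, where
$$\mu_0=1,\qquad\mu_1=0,\qquad\mu_p=(p-1)\frac{\sigma^2}2\mu_{p-2}.$$
These are the moments of $\mathcal N(0,\sigma^2/2)$, so $q_t/\sqrt{\gamma_t}$ converges in distribution to that law.

Lemma 2 supplies uniform integrability, so $\mathbb Er(q_t)$ is asymptotic to a positive multiple of $t^{-a(1+\lambda)/2}=t^{\beta-1}$. Thus $\sum_{t\le n}\mathbb Er(q_t)\sim\kappa n^\beta$ for some $\kappa>0$. Since $\beta\ge1/2$, taking expectations of the sum in (2) gives
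$$n\,\mathbb E\bar q_n=-\sum_{t=1}^n\mathbb Er(q_t)+o(\sqrt n)\sim-\kappa n^\beta .$$
By Theorem 3, (C1) and (C2) fail.

**(ii)** Now $\beta>1/2$. By (8) and Doob's inequality, $\max_{m\le n}|\sum_{t\le m}(q_t-\mathbb Eq_t)|=O_p(\sqrt n)=o_p(n^\beta)$. With part (i), this gives
$$\sup_{0\le u\le1}\big|n^{1/2-\beta}S_n(u)+\kappa u^\beta\big|\xrightarrow{p}0 .$$
The relation (5) is deterministic and still applies. Hence
$$T_n(Q)=\frac{S_n(1)^2}{W_n}\xrightarrow{p}\Big\{\int_0^1(u^\beta-u)^2du\Big\}^{-1}=\frac{3(2\beta+1)(\beta+2)}{2(1-\beta)^2}.$$
This limit is a constant while $U_1$ has no atoms, so (C3) fails. □
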